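# Learning When to Sense on a Single Trajectory: Tight Time Exponents for Mixed Open-loop and Closed-loop Control

Claude

*Autonomous unpublished manuscript*

## Abstract

When sensing has a price, so does learning when to sense. Hansen, Barto and Zilberstein showed that Q-learning converges to an optimal mixture of open-loop and closed-loop control while pruning some memory states. Their theorem bounds the length of open-loop sequences and leaves the cost of exploration open. We determine how this cost grows with time for finite communicating problems with bounded rewards and a perfect sensor. We assume no resets, no mixing and no length bound on the optimal policy. Our rule prunes a memory state when two plausible models disagree about the hidden state there. Under this rule the estimated values converge with probability one, and the suboptimalities of the decisions in the first $T$ steps sum to $\tilde O(T^{2/3})$. We prove that no learner can improve the exponent. For undiscounted reward the same rule gives regret $\tilde O(\sqrt T)$, whose exponent is also optimal. The constants are polynomial in the problem parameters. The algorithm is model-based, and we do not bound its running time.

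## 1 Introduction

A controller that pays for sensory feedback should sometimes act without it. If it must also learn, it faces a conflict: long open-loop sequences save money, but they hide the transitions that it needs to learn about. Hansen, Barto and Zilberstein (1996), whom we call HBZ, applied Q-learning to *memory states*, each consisting of the last observed state and the actions taken since. They proved convergence under a rule that prunes part of this space. Their theorem assumes a bound on the depth of memory states, and they announce an extension to problems in which it is optimal to sense at finite intervals. Every unpruned memory state must be tried infinitely often, and no rate is given.

Later learning guarantees rely on episodes or on mixing. Nam, Fleming and Brunskill (2021) sense throughout an exploration stage and then plan, which gives a polynomial bound on the number of episodes. Lee et al. (2023) assume that hidden states are revealed after each episode. Chen et al. (2023) treat episodic problems with delayed or randomly lost observations. The closest result is that of Ryabchenko and Mou (2025), who obtain square-root regret over episodes of geometric length, given a feature map estimated beforehand from exploratory data. Without episodes, Russo, Metelli and Restelli (2025) obtain square-root regret for partially observable problems with a known observation model and transition probabilities bounded away from zero. Kapoor and Nair (2025) bound the effect of limiting the depth when the model is known. None of these results covers a single trajectory on which all exploratory sensing is paid for and the optimal policy may never sense. On such a trajectory, model errors can accumulate over arbitrarily long open-loop sequences.

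In this paper we treat that case for every finite communicating problem. We replace the HBZ rule by one based on disagreement between models. The rule fires only polynomially often, although the number of memory states is exponential in the depth. Our main result is a convergence theorem with no length bound, in which the total cost of exploration has the optimal exponent, $2/3$. A second result gives the optimal exponent, $1/2$, for undiscounted regret.

## 2 Learning with sensing costs

The core Markov decision process (MDP) has $S$ states and $A$ control actions. A control action takes one time step, changes the hidden state, and returns a random reward in $[0,1]$. After any control action the controller may take the sensing action $o$. This takes no time and reveals the current state $y$ at a known cost $c(y)\in[0,c]$. The initial state is observed.

We assume that the core MDP is *communicating*: with full observation, every state can be reached from every other in expected time at most $D$, where $D\ge1$. The learner does not know $D$. Communication is necessary for the condition of Watkins and Dayan (1992), that every action be tried infinitely often in every state, to hold on a single trajectory.

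The learner replaces each reward by a random bit $R$ with that mean. A *model* $\theta$ assigns to each state and control action a distribution $\theta(x,a)$ of the pair $(y,R)$. It is a vector of dimension $d=2S^2A$, and $\theta^*$ denotes the true model.

The memory state $xv$ consists of an observed state $x$ and a word $v$ of control actions. Its *belief* $b^\theta(xv)$ is the distribution of the hidden state under $\theta$. A *run* is a word executed from an observed state and followed by sensing. Its *record* consists of its reward bits and its final state.

Fix a discount factor $\gamma<1$ and put $H=1/(1-\gamma)$. Let $Q^\theta$ be the optimal state-action value function of $\theta$ on memory states of all depths. Write $Q=Q^{\theta^*}$ and $V(m)=\max_aQ(m,a)$, where $a$ ranges over the available control and sensing actions. As in HBZ, the benchmark policies do not use rewards as evidence about the current state. A learner may use everything it sees.

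HBZ prune below $xv$ when their estimates satisfy
$$g(xv)+h(xv)\le V(x).$$
Here $g$ is the discounted reward of $v$, and $h$ is the discounted value of continuing optimally after a free observation.

## 3 Limiting Exploration

Convergence alone does not distinguish cheap exploration from expensive exploration. We charge each decision by its suboptimality, in the spirit of the discounted regret of Liu and Su (2020).

**Definition:** *The loss over $T$ steps is the sum of $V(m)-Q(m,a)$ over all control and sensing decisions made in those steps, where $a$ is the decision and $m$ is the memory state in which it is made.*

The algorithm has a horizon $T\ge2$ and an integer parameter $1\le L\le T$. Put
$$\iota=\ln(2SAT),\qquad \beta=4\ln\!\big(T^2(2ST^2+1)^d\big)+6,\qquad \eta=\frac1{C_0\,d\,\iota L},\qquad n=\lceil4\beta/\eta\rceil,$$
where $C_0$ is a large absolute constant.

In a *preliminary stage* the controller senses after every action. For each pair $(x,a)$ in turn, it runs UCRL2 (Jaksch, Ortner & Auer, 2010) until that pair has been executed $n$ times. UCRL2 is given confidence parameter $1/(SAT^2)$ and an artificial reward equal to the indicator of the pair.

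The remaining time is divided into *phases*. The controller keeps a set $\mathcal C$, which initially contains all models. At the start of each phase it does two things.

1. It deletes from $\mathcal C$ every model whose log-likelihood on the records so far is more than $\beta/2$ below the maximum over all models.
2. It selects any $\theta\in\mathcal C$, and for this phase acts greedily with respect to $Q^\theta$, with fixed tie-breaking.

If a prescribed selection is impossible, it senses after every action. A phase ends with a sensing action after $L$ control actions, at time $T$, or when the following rule fires. We write $\mathrm{He}(p,q)=\|\sqrt p-\sqrt q\|_2$ for Hellinger distance.

**Pruning rule:** *If a control action leads to a memory state $xv$ at which two models $\theta',\theta''\in\mathcal C$ satisfy $\mathrm{He}\big(b^{\theta'}(xv),b^{\theta''}(xv)\big)^2>1/L$, the controller does not go below $xv$. It senses and ends the phase.*

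Thus a phase follows the current best policy, and its only exploration is to cut a run short. At the first memory state where the models disagree, the belief turns out to be nearly linear in the $d$ parameters. Each firing therefore supplies a new linear measurement, and we show that the rule fires only $\tilde O(d^2L)$ times.

Put $N=S^5A^3$. The notation $\tilde O$ hides absolute constants and powers of $\iota$. All theorems assume the setting of Section 2 and are proved in the appendix.

**Theorem 1:** *Let $L=\lceil(T/N)^{2/3}\rceil$. With probability at least $1-2/T^2$, the loss over $T$ steps is*
$$\tilde O\Big((1+c)H^2\big(D\,S^{5/3}A\,T^{2/3}+D^4N\big)\Big).$$
*If the algorithm is restarted with horizons $2,4,8,\dots$, then with probability one the estimates $Q^\theta$ converge to $Q$ at every memory state, and a bound of the same form holds for all sufficiently large $T$.*

The limit is the complete optimal state-action value function, so it is optimal in the sense of HBZ. The parameter $L$ grows with $T$ and places no restriction on the benchmark.

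The rule is what produces the exponent. From $n$ one-step samples per pair, the usual bound on the belief error at depth $L$ is of order $\sqrt{L/n}$. Balancing $n+T/L+T\sqrt{L/n}$ then gives only $T^{3/4}$.

**Theorem 2:** *Fix $\gamma\in[0,1)$ and a constant sensing cost $c>0$. For all sufficiently large $T$ and every learner, there is a problem with two states, three control actions and $D=1$ on which the expected loss is at least $C_{\gamma,c}\,T^{2/3}/(\ln T)^{1/3}$, where $C_{\gamma,c}>0$.*

The same rule applies without discounting. *Net reward* means reward minus sensing costs. The *regret* is the largest expected net reward in $T$ steps of a benchmark policy that knows $\theta^*$, minus the learner's expected net reward.

For a communicating model $\theta$, the optimality equation for runs of length at most $L$ has a solution with a constant gain $\rho_\theta\in[-c,1]$ (Puterman, 1994, Chapters 9 and 11):
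$$V_\theta(x)=\max_{1\le|w|\le L}\mathbb E^\theta_{x,w}\Big[\sum_{t<|w|}(R_t-\rho_\theta)+V_\theta(X_{|w|})-c(X_{|w|})\Big].\tag{1}$$
In the *undiscounted version* of the algorithm, step 2 selects a communicating model in $\mathcal C$ whose gain is within $1/T$ of the supremum over such models. The controller then follows the words that attain the maximum in (1).

**Theorem 3:** *With $L=\lceil(T/N)^{1/2}\rceil$, the undiscounted version has regret*
$$\tilde O\Big((1+c)\big(D\,S^{5/2}A^{3/2}\sqrt T+D^4N\big)\Big).$$

Order $\sqrt T$ is unavoidable even with one state and two actions (Auer et al., 2002).

Several ingredients are borrowed. Querying on disagreement comes from active learning (Cohn, Atlas & Ladner, 1994) and from "knows what it knows" learning (Li, Littman & Walsh, 2008). Likelihood confidence sets were used for partial observability by Liu et al. (2022). Our counting lemma is the standard determinant argument (Abbasi-Yadkori, Pál & Szepesvári, 2011; Russo & Van Roy, 2013). The new step is Lemma 2, which linearizes a long open-loop sequence up to the point where the rule fires. In Theorem 3, the inequality behind the HBZ rule supplies the variance bound that this lemma needs.

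## 4 Example

The following problem is the one used in Theorem 2. The states are $+1$ and $-1$. The control actions are two *guesses*, $a=\pm1$, and a *flip*.

A flip changes the state and earns nothing, so $D=1$. A guess $a$ in state $x$ earns a Bernoulli reward with mean $\frac12+\kappa ax$, where $\kappa=\min\{c,\frac12\}/(2H)$. After a guess, the state is redrawn with probability $p$ and is otherwise unchanged. The redrawn state has mean $s\varepsilon$, and the sign $s=\pm1$ is unknown.

It is never optimal to sense or to flip, and each such decision loses at least $\kappa H$. Any fixed length bound therefore causes loss linear in $T$.

If the controller stays in open-loop mode, its last observation becomes stale and the correct guess becomes $s$. But evidence about $s$ arrives only at the rare redraws. The controller must either sense regularly or keep guessing with too little evidence. For suitable $p$ and $\varepsilon$, both choices lose about $T^{2/3}$.

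## 5 Conclusion

We have strengthened the HBZ convergence guarantee for communicating problems. The length bound is removed, and the cost of exploration is polynomial in the problem parameters and optimal in $T$ up to logarithms. We do not claim that the powers of $S$, $A$, $D$ or $H$ are optimal. The algorithm also gives up the simplicity of Q-learning, since it maintains a set of models and plans exactly in them. It would be interesting to find a model-free rule with the same guarantee, or to allow a noisy sensor.

## Appendix

The symbol $\lesssim$ hides absolute constants that do not depend on $C_0$. We write $pF$ for the expectation of $F$ under $p$, and $\|F\|$ for the supremum norm. Hellinger distance bounds total variation, and it does not increase when a common transition kernel is applied. We also use
$$|pF-qF|\le \mathrm{He}(p,q)\sqrt{2pF^2+2qF^2},\tag{2}$$
$$qF\le2pF+2\,\mathrm{He}(p,q)^2\|F\|\quad\text{for }F\ge0,\tag{3}$$
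$$q\{y:q(y)>4p(y)\}\le4\,\mathrm{He}(p,q)^2.\tag{4}$$
Inequality (2) is Cauchy-Schwarz. Inequality (3) follows from $q\le2p+2(\sqrt q-\sqrt p)^2$. For (4), note that $\sqrt q-\sqrt p>\sqrt q/2$ on the set in question.

The word executed in a run is determined when the run starts. Let $K_i$ be the length of run $i$, let $p_i^\theta$ be the law of its record under $\theta$, and put $\mathrm{He}_i(\theta)=\mathrm{He}(p_i^\theta,p_i^{\theta^*})$.

**Lemma 1:** *With probability at least $1-T^{-2}$, at the start of every phase $\theta^*\in\mathcal C$, and every $\theta\in\mathcal C$ satisfies $\sum_i\mathrm{He}_i(\theta)^2\le\beta$, where the sum is over all earlier runs.*

**Proof:** Round each entry of $\theta$ up to a multiple of $1/(2ST^2)$. There are at most $(2ST^2+1)^d$ roundings. The likelihood $\bar p_i$ computed from the rounded entries dominates $p_i^\theta$, and its total mass is at most $(1+T^{-2})^{K_i}\le1+2K_i/T^2$. Hence
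$$a_i:=\sum\sqrt{\bar p_i\,p_i^{\theta^*}}\le1-\tfrac12\mathrm{He}_i(\theta)^2+\sqrt{2K_i}/T.$$

For a fixed rounding, the product of the factors $a_i^{-1}\sqrt{\bar p_i/p_i^{\theta^*}}$, evaluated at the observed records, is a nonnegative martingale with mean one. (If $a_i=0$, set the factor to one. The likelihood is then zero and the bound below is trivial.) Apply the maximal inequality, a union bound over roundings, and $\sum_i\sqrt{K_i}\le T$. With the stated probability, for all $\theta$ and at all times,
$$\sum_i\ln\frac{p_i^\theta}{p_i^{\theta^*}}\le\frac\beta2-\sum_i\mathrm{He}_i(\theta)^2.$$
So $\theta^*$ is never deleted. For a surviving model the left side is at least $-\beta/2$, which gives the second claim. $\square$

Call a phase *good* if the conclusion of Lemma 1 holds at its start and at the start of all earlier phases. Put $\xi=4/L$. In a good phase, any two models $\theta,\theta'\in\mathcal C$ satisfy
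$$\mathrm{He}\big(\theta(z,a),\theta'(z,a)\big)^2\le\eta,\qquad \mathrm{He}\big(b^\theta(m),b^{\theta'}(m)\big)^2\le\xi,\tag{5}$$
for all pairs $(z,a)$ and all memory states $m$ visited in the phase.

The first bound holds because each pair has $n$ runs of length one, so each model is within $\sqrt{\beta/n}$ of $\theta^*$ at that pair. For the second, the distance is zero at an observed state. At any other visited memory state the rule did not fire at the parent, so the distance is at most $L^{-1/2}+\sqrt\eta\le2L^{-1/2}$.

**Lemma 2:** *Consider a run $a_0\dots a_{K-1}$ from $x$ in a good phase, and models $\theta,\theta'\in\mathcal C$. Denote their expectations by $\mathbb E,\mathbb E'$ and their beliefs by $b_t,b'_t$. Let*
$$Z=\sum_{t<K}u(R_t)+f(X_K),\qquad \alpha_t(z)=\mathbb E\Big[\sum_{s\ge t}u(R_s)+f(X_K)\,\Big|\,X_t=z\Big],$$
*where $|u|\le\lambda$ and $\alpha_t(z)$ is defined for every $z$ by starting at $z$ at time $t$. Suppose that for $0\le t\le K$,*
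$$b_t\alpha_t^2\le M,\qquad \xi\|\alpha_t\|^2\le M,\qquad \lambda K\big(\lambda+b_t|\alpha_t|+\xi\|\alpha_t\|\big)\le M.\tag{6}$$
*Define $\phi\in\mathbb R^d$ by $\phi(z,a,y,R)=\sum_{t:a_t=a}b_t(z)\big(u(R)+\alpha_{t+1}(y)\big)$. Then*
$$\mathbb E'(Z-\alpha_0(x))^2\lesssim M,\qquad \big|\mathbb E'Z-\mathbb EZ-\langle\phi,\theta'-\theta\rangle\big|\lesssim\sqrt{\xi\eta KM}.$$

**Proof:** Let $W_t=u(R_t)+\alpha_{t+1}(X_{t+1})-\alpha_t(X_t)$, so that $Z-\alpha_0(x)=\sum_tW_t$. Condition on $X_t=z$. Under $\theta$, $W_t$ has mean zero; call its second moment $\sigma_t(z)$. Under $\theta'$, call its mean $G_t(z)$ and its second moment $\sigma'_t(z)$. Then
$$\mathbb E'Z-\mathbb EZ=\sum_tb'_tG_t,\qquad \langle\phi,\theta'-\theta\rangle=\sum_tb_tG_t.$$
By (2) and (5), $G_t^2\le2\eta(\sigma_t+\sigma'_t)$. We first show that
$$\Psi:=\sum_t(b_t+b'_t)(\sigma_t+\sigma'_t)\lesssim M.$$

*Mixed terms.* By (6), $W_t^2\lesssim M/\xi$ pointwise. So (3) gives $\sigma_t\le2\sigma'_t+O(\eta M/\xi)$, and the same with $\sigma_t$ and $\sigma'_t$ exchanged. Split the states according to whether $b'_t(z)\le4b_t(z)$. By (4), the states where this fails have $b'_t$-mass at most $4\xi$. Therefore
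$$b'_t\sigma_t\le4b_t\sigma_t+2b'_t\sigma'_t+O(\eta M).$$
The term $b_t\sigma'_t$ is symmetric. Since $K\eta\le1$,
$$\Psi\lesssim M+\sum_t(b_t\sigma_t+b'_t\sigma'_t).$$

*Unmixed terms.* Omitting arguments,
$$W_t^2=\alpha_{t+1}^2-\alpha_t^2+2u\alpha_{t+1}+u^2-2\alpha_tW_t.$$
By (3) and (6), $b'_t\alpha_t^2\le4M$ and $\lambda K\,b'_t|\alpha_t|\le2M$. Take expectations under $\theta'$, sum over $t$, and apply Cauchy-Schwarz to the last term:
$$\sum_tb'_t\sigma'_t\lesssim M+\sqrt M\sum_t\sqrt{b'_tG_t^2}\lesssim M+\sqrt{MK\eta\Psi}.$$
The same calculation under $\theta$, where the last term has mean zero, gives $\sum_tb_t\sigma_t\lesssim M$. Hence $\Psi\lesssim M+\sqrt{M\Psi}$, and so $\Psi\lesssim M$.

*Conclusions.* Under $\theta'$, the variables $W_t-G_t(X_t)$ are martingale differences. Thus
$$\mathbb E'\Big(\sum_tW_t\Big)^2\le2\sum_tb'_t\sigma'_t+2K\sum_tb'_tG_t^2\lesssim\Psi.$$
Finally, (2) and (5) give
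$$\Big|\sum_t(b'_t-b_t)G_t\Big|\le\sum_t\sqrt{2\xi\,(b_t+b'_t)G_t^2}\le2\sqrt{\xi\eta K\Psi}.\qquad\square$$

**Lemma 3:** *Let $\Sigma_1,\Sigma_2,\dots$ be positive semidefinite $d\times d$ matrices with total trace at most $16S^2T^4$. Let $\Gamma\ge1$, and let $z_k$ be vectors with $\|z_k\|_2^2\le d$ and $z_k^\top(\sum_{j<k}\Sigma_j)z_k\le\Gamma$. Then*
$$\sum_k\min\{\Gamma,\,z_k^\top\Sigma_kz_k\}\lesssim\Gamma d\iota.$$

**Proof:** Put $\Lambda_k=(\Gamma/d)I+\sum_{j<k}\Sigma_j$, so that $z_k^\top\Lambda_kz_k\le2\Gamma$. Let $s_k$ be the largest eigenvalue of $\Lambda_k^{-1/2}\Sigma_k\Lambda_k^{-1/2}$. The $k$th term is at most
$$2\Gamma\min\{1,s_k\}\le4\Gamma\ln(1+s_k)\le4\Gamma\ln\frac{\det\Lambda_{k+1}}{\det\Lambda_k}.$$
The sum telescopes, and the final ratio of determinants is at most $(1+16S^2T^4)^d$. $\square$

The difference of two models has squared norm at most $2SA\le d$. Also, the vector in Lemma 2 satisfies $\|\phi\|_2\le2SK(\lambda+\max_t\|\alpha_t\|)$. These two facts give the norm and trace hypotheses in both uses of Lemma 3 below.

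**Lemma 4:** *The pruning rule fires $O(d\iota\beta L)=\tilde O(d^2L)$ times in good phases. With probability at least $1-T^{-2}$, the preliminary stage lasts $\tilde O(DNL+D^4N)$ steps.*

**Proof:** Suppose the rule fires $\nu$ times in good phases. In this proof, index the corresponding runs by $1,\dots,\nu$. They lie in different phases.

At firing $j$, the triangle inequality gives a model $\theta_j\in\mathcal C$ whose belief $b'$ is at distance $e>1/(2\sqrt L)$ from the true belief $b$. Define
$$f_j=\frac1e\cdot\frac{\sqrt{b'}-\sqrt b}{\sqrt{b'}+\sqrt b},$$
with $0/0=0$. Then $b'f_j-bf_j=e$, $\;bf_j^2\le1$, and $\|f_j\|\le2\sqrt L$.

Apply Lemma 2 with base model $\theta=\theta^*$, $u=0$ and $f=f_j$. By Jensen's inequality, (6) holds with $M=16$. Call the resulting vector $\phi_j$. Since $\xi K\le4$, the linearization error is $O(\sqrt\eta)$. With $z_j=\theta_j-\theta^*$ and $C_0$ large,
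$$\langle\phi_j,z_j\rangle\ge\frac1{4\sqrt L}.$$

For $i<j$, the model $\theta_j$ belonged to $\mathcal C$ during run $i$, because $\mathcal C$ only shrinks. Both parts of Lemma 2, together with (2), give
$$|\langle\phi_i,z_j\rangle|\lesssim\mathrm{He}_i(\theta_j)+\sqrt\eta.$$
As the phase of firing $j$ is good, $\sum_{i<j}\langle\phi_i,z_j\rangle^2\lesssim\beta+\nu\eta$. Lemma 3 with $\Sigma_j=\phi_j\phi_j^\top$ yields
$$\frac\nu L\lesssim d\iota(\beta+\nu\eta)=d\iota\beta+\frac\nu{C_0L}.$$
For large $C_0$ the last term is absorbed, which proves the first claim.

For the second claim we use Theorem 2 of Jaksch et al. (2010): with probability at least $1-\delta$, the regret of UCRL2 after $t>1$ steps is at most $34DS\sqrt{At\ln(t/\delta)}$. The indicator of a pair has optimal average reward at least $1/(D+1)$. Each pair therefore takes $O(Dn+D^4S^2A\iota)$ steps, except with probability $1/(SAT^2)$. Sum over pairs and use $SAn=\tilde O(NL)$. $\square$

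**Proof of Theorem 1:** Assume the events of Lemmas 1 and 4. Call a decision *forced* if it belongs to the preliminary stage or ends a phase. There are $\tilde O(DNL+D^4N+T/L)$ forced decisions, and each loses at most $H+c$.

Consider an unforced decision at $m$, made with model $\theta$. For each available action $a$,
$$Q^\theta(m,a)=\sup_\pi\,b^\theta(m)J_\pi^\theta.$$
Here $\pi$ ranges over plans that begin with $a$ and depend only on future sensing results, and $J_\pi^\theta(z)\in[-cH,H]$ is the value of $\pi$ from hidden state $z$.

By (5), the trajectories under $\theta$ and $\theta^*$ can be coupled so that they differ by the end of step $t$ with probability at most $(t+1)\sqrt\eta$. Hence $\|J_\pi^\theta-J_\pi^{\theta^*}\|\le(1+c)H^2\sqrt\eta$, and
$$|Q^\theta(m,a)-Q(m,a)|\le(1+c)\Big(H^2\sqrt\eta+H\,\mathrm{He}\big(b^\theta(m),b^{\theta^*}(m)\big)\Big).\tag{7}$$
The rule did not fire at $m$, so the right side is at most $2(1+c)H^2/\sqrt L$. A greedy decision loses at most twice this amount. There are at most $2T$ decisions, so the loss is
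$$\tilde O\Big((1+c)H^2\big(DNL+D^4N+T/\sqrt L\big)\Big).$$
Substituting $L$ gives the stated bound.

Under restarts the failure probabilities are summable. With probability one, all but finitely many restarts therefore satisfy the bound, and these bounds sum geometrically. For large horizons the preliminary stage ends before the horizon does. (During it, keep the previous estimate.) Inequality (7) holds at every memory state, and at depth $k$ its Hellinger term is at most $k\sqrt\eta$. Since $\eta\to0$, the estimates converge to $Q$. $\square$

**Proof of Theorem 2:** In the example of Section 4, take
$$\varepsilon=(T\ln T)^{-1/3},\qquad p=\frac1{24T\varepsilon^2},\qquad \tau=\big\lceil p^{-1}\ln(4/\varepsilon)\big\rceil.$$
Every memory state has value in $[H/2,\,H/2+\kappa H]$. So sensing loses at least $c-\kappa H\ge\kappa H$, and a flip loses at least $\frac12-\kappa H\ge\kappa H$.

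Call step $t$ *late* if the control actions at steps $t-\tau,\dots,t$ are all guesses, with no sensing between them. At a late step the mean $\mu$ of the belief satisfies $|\mu-s\varepsilon|\le2(1-p)^\tau\le\varepsilon/2$. Both guesses lead to the same next belief, so guessing $-s$ loses at least $2\kappa|\mu|\ge\kappa\varepsilon$.

Everything the learner sees is a function of $T$ potential redraws and of randomness whose law does not depend on $s$. The Kullback-Leibler divergence between the cases $s=\pm1$ is therefore at most
$$pT\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le3pT\varepsilon^2=\frac18.$$
By Pinsker's inequality, the total variation distance is at most $1/4$.

Let $F$ count flips and sensing actions. At least $T-(\tau+1)(F+1)$ steps are late. If $\mathbb E_+F+1\ge T/(2\tau+2)$, the expected loss for $s=+1$ is at least $\kappa H\big(T/(2\tau+2)-1\big)$. Otherwise the expected number of late steps for $s=+1$ is at least $T/2$, and
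$$\sum_t\Big[\mathbb P_+(t\text{ late, guess }-1)+\mathbb P_-(t\text{ late, guess }+1)\Big]\ge\frac T2-\frac T4.$$
One of the two problems then has expected loss at least $\kappa\varepsilon T/8$. Both $T/\tau$ and $\varepsilon T$ have order $T^{2/3}/(\ln T)^{1/3}$. $\square$

**Proof of Theorem 3:** If $L<4D^2$, then $T\le16D^4N$, and the trivial bound $(1+c)T$ suffices. Assume $L\ge4D^2$ and put $B=3(1+c)D$.

*Bounded values.* Fix a target state. Its optimal hitting-time function under $\theta^*$ takes values in $[0,D]$. In a good phase, replacing $\theta^*$ by any $\theta\in\mathcal C$ changes the one-step expectation of this function by at most $D\sqrt\eta\le\frac12$. So the target can be reached under $\theta$ in expected time at most $2D$, and $\theta$ is communicating. Applying (1) with runs of length one along the way shows that the span of $V_\theta$ is at most $2(1+c)D\le B-c$.

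*The benchmark.* Let $\rho^*=\rho_{\theta^*}$. Make a benchmark policy sense additionally every $L$ steps and at time $T$, ignoring the extra results. This costs at most $c\lceil T/L\rceil$. Summing (1) over its runs shows that the original policy has expected net reward at most $T\rho^*+B+c\lceil T/L\rceil$.

*One run.* Let good phase $k$ use model $\theta_k$, with solution $(\rho_k,V_k)$ of (1). Then $\rho_k\ge\rho^*-1/T$. For a run $i$ of this phase, starting at $x$ and of length $K=K_i$, put
$$Z_i=\sum_{t<K}(R_t-\rho_k)+V_k(X_K)-c(X_K)-V_k(x).$$
If the planned word is completed, then $\mathbb E^{\theta_k}Z_i=0$. If it is cut short, apply (1) to the omitted suffix. This gives
$$\mathbb E^{\theta_k}\Big[\sum_{t<K}(R_t-\rho_k)+V_k(X_K)\Big]\ge V_k(x),$$
which is the HBZ inequality $g+h\ge V$ along an optimal path. So $\mathbb E^{\theta_k}Z_i\ge-c$. Only the last run of a phase can be cut short.

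We check (6) for $Z_i$, with base model $\theta_k$ and $\lambda=B$. Equation (1) applied to a suffix gives $\alpha_t\le B$ pointwise. Applied to a prefix, it gives $\mathbb E^{\theta_k}\sum_{s<t}(R_s-\rho_k)\le B$. Hence
$$b_t\alpha_t\ge-c-B\ge-2B,\qquad b_t|\alpha_t|\le4B.$$
Also $\|\alpha_t\|\le2BK$. Since $\xi K\le4$, condition (6) holds with $M_i=16B^2K_i$. Let $\phi_i$ be the vector of Lemma 2 divided by $\sqrt{M_i}$.

*Prediction errors.* Put $z_l=\theta_l-\theta^*$. For a good phase $l\ge k$, apply Lemma 2 to $\theta_l$ and to $\theta^*$, and subtract:
$$\frac{\mathbb E^{\theta_l}Z_i-\mathbb E^{\theta^*}Z_i}{\sqrt{M_i}}=\langle\phi_i,z_l\rangle+O\big(\sqrt{\xi\eta K_i}\big).\tag{8}$$
The variable $Z_i$ is a function of the record. By (2) and the first part of Lemma 2, the left side of (8) is $O(\mathrm{He}_i(\theta_l))$.

Let $\Sigma_k$ be the sum of $\phi_i\phi_i^\top$ over the runs of phase $k$. Lemma 3 then applies with $\Gamma=O(\beta+\xi\eta T)$, and
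$$\Gamma d\iota\lesssim d^2\iota^2+T/L^2.$$

Write $\Delta_i=\mathbb E^{\theta_k}Z_i-\mathbb E^{\theta^*}Z_i$. At most $O(d\iota)$ good phases have $z_k^\top\Sigma_kz_k>\Gamma$. Each contributes $O(BL)$ to $\sum_i|\Delta_i|$, because $|Z_i|\le2BK_i$. For the other good phases, use (8) with $l=k$, Cauchy-Schwarz, and $\sum_iM_i\le16B^2T$. In total,
$$\sum_i|\Delta_i|\lesssim BLd\iota+B\sqrt{T\Gamma d\iota}+BT\sqrt{\xi\eta}\lesssim B\big(Ld\iota+d\iota\sqrt T+T/L\big).$$

*Summation.* The terms in $V_k$ telescope within a phase. The net reward of good phase $k$ is therefore at least $\rho_k$ times its length, plus $\sum_iZ_i$, minus $B$. Whether a phase is good is determined at its start, so in expectation we may replace $Z_i$ by $\mathbb E^{\theta_k}Z_i-\Delta_i$.

By Lemma 4 there are $\tilde O(d^2L)+T/L+1$ good phases. By Lemmas 1 and 4, the expected number of steps outside good phases is $\tilde O(DNL+D^4N)$, and each such step falls short of $\rho^*$ by at most $1+c$. The regret is thus
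$$\tilde O\Big(B\big(NL+T/L+d\sqrt T\big)+(1+c)D^4N\Big).$$
Substituting $L$ and using $d\le2\sqrt N$ completes the proof. $\square$

The proofs show how the two pruning rules fit together. Disagreement stops a run while its predictions are still nearly linear in the model. The HBZ inequality ensures that stopping early forfeits at most one sensing cost, and that the variance of an optimal run grows only linearly with its length.
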